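# Stability Bands of the Asynchronous Dual Proximal Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which step-sizes the node-based asynchronous dual proximal gradient method of Notarnicola and Notarstefano converges almost surely. Its published step-size rule exceeds the range justified by coordinate-descent theory by the square root of the node degree. We study this gap for averaging on the complete graph with $n$ nodes, where the mean-square error explodes as soon as the step-size exceeds $4/(n+2)$. We first prove that the largest published step-size, of order $n^{-1/2}$, nevertheless converges almost surely. It reaches polynomial accuracy in $O(\sqrt n\log n)$ wake-ups, whereas every mean-square stable step-size needs order $n$. Our main result classifies the intermediate scales $n^{1/\kappa-1}$, $\kappa>2$. Apart from boundary values of $\kappa$, the method diverges almost surely when $\kappa$ modulo $2$ lies in $(3/2,2)$, and converges almost surely otherwise. Thus the convergent step-sizes form arbitrarily many disjoint bands as $n$ grows, and reducing the step-size can destroy convergence.

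## I. Introduction

In an asynchronous optimization algorithm, each processor must choose its step-size from local information. The choice is usually justified by a descent inequality, and a smaller step is taken to be safer. A network, however, runs a single sample path. The step-sizes that work on almost every path may be quite different from those that work in expectation.

Randomized block-coordinate descent is analyzed in [2], [3] with step-size equal to the inverse block Lipschitz constant. In [4] almost sure convergence is proved up to twice this value, and in [5] coordinate-wise constants are used in a primal-dual method. The algorithm of [1] applies [3] to a dual problem whose blocks belong to the nodes. Its edge-based variant is developed in [6], again with steps that guarantee descent. In [7] it is shown, for linear systems, that the expected iterate can converge beyond the range of the mean-square guarantee. In [8] over-relaxed gossip is tested numerically inside the classical range.

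The difference between almost sure and moment stability is classical [9]. In [10] the typical and mean-square rates of the Kaczmarz method are distinguished, and in [11] concentration bounds are derived for such iterations. In [12] stochastic gradient descent is shown to remain stable at some step-sizes that give infinite variance.

Our starting point is that the constants proposed in [1] underestimate the block Lipschitz constants at nodes of large degree. It is then natural to ask which of the step-sizes allowed in [1] actually work. We answer this for averaging on the complete graph, where the allowed range is $0<\alpha\le\alpha_{\max}:=1/\sqrt{4n-3}$.

We make two contributions. First, we show that $\alpha_{\max}$ works, although it exceeds the classical limit by a factor of order $\sqrt n$. Second, and mainly, we classify the scales between $1/n$ and $\alpha_{\max}$. Write $\beta=n\alpha=n^{1/\kappa+o(1)}$ and $k=\lfloor\kappa\rfloor\ge2$. For large $n$, the almost sure exponential growth rate of the error, per wake-up, is bounded as follows.

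| Step-size | Outcome | Growth rate |
|---|---|---|
| $\alpha=\alpha_{\max}$ | converges | $\le-(\frac13-o(1))\alpha$ |
| $k$ even, $k<\kappa<k+1$ | converges | $\le-(1-\cos\frac{\pi}{k+1}-o(1))\alpha$ |
| $k$ odd, $k<\kappa<k+\frac12$ | converges | $\le-c\,\alpha\beta^k/n$ |
| $k$ odd, $k+\frac12<\kappa<k+1$ | diverges | $\ge c\,\beta^{-k}\log^{k+1}n$ |

All these step-sizes lie outside the theory in [2]–[6], and no second-moment bound on the error can decide between them. Compared with [9]–[12], the new feature is that the almost sure growth rate changes sign an unbounded number of times. We know of no earlier result of this kind for coordinate descent or gossip.

Section II recalls the algorithm and Section III derives its error dynamics. Section IV studies a truncated version of these dynamics, from which Section V deduces convergence and divergence. Section VI draws consequences for step-size selection.

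*Notation.* The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_j$, and time intervals are sets of integers. Asymptotic statements refer to $n\to\infty$. The positive constants $c,C$ do not depend on $n$, and $\mathcal L$ denotes a quantity bounded by a fixed power of $\log n$. All three may change from line to line. An event is *very likely* if its probability is $1-O(n^{-10})$.

## II. Problem set-up and network structure

The nodes of a graph wish to minimize $\sum_i(f_i(x)+g_i(x))$, where $f_i$ is $\sigma_i$-strongly convex and $g_i$ is convex. In [1, Algorithm 2], node $i$ stores multipliers $\mu_i$ and $\lambda_i^j$, one for each neighbor $j\in\mathcal N_i$. It keeps up to date the primal variable

$$x_i=\arg\min_x\Big\{f_i(x)+x^\top\Big(\sum_{j\in\mathcal N_i}(\lambda_i^j-\lambda_j^i)+\mu_i\Big)\Big\}.$$

When it wakes up, it performs

$$\lambda_i^j\leftarrow\lambda_i^j+\alpha_i(x_i-x_j)\quad(j\in\mathcal N_i),\qquad \mu_i\leftarrow\mathbf{prox}_{\alpha_ig_i^*}(\mu_i+\alpha_ix_i).$$

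The timers are i.i.d. exponential, so the waking nodes $i_0,i_1,\dots$ are independent and uniform. Convergence in probability of the dual cost is asserted in [1, Section V-C] whenever

$$0<\alpha_i\le\frac1{L_i},\qquad L_i^2=\frac1{\sigma_i^2}+\sum_{j\in\mathcal N_i}\Big(\frac1{\sigma_i}+\frac1{\sigma_j}\Big)^2.\tag{1}$$

**Assumption II.1 (Averaging).** The graph is complete, $f_i(x)=\frac12(x-\theta_i)^2$ on $\mathbb R$, and $g_i=0$. All $\mu_i$ start, and hence remain, at zero. All nodes use the same step-size $\alpha$. □

In this case (1) reads $0<\alpha\le\alpha_{\max}$.

**Remark II.2 (Block constants).** The Hessian of the dual cost in $(\lambda_i^j)_{j\ne i}$ is $I+\mathbf 1\mathbf 1^\top$. Its norm is $n$, while $L_i=\sqrt{4n-3}$. The discrepancy arises because the argument of $f_i^*$ depends on all multipliers of the block at once. On a general graph, $(|\mathcal N_i|+1)/\sigma_i+\max_{j\in\mathcal N_i}1/\sigma_j$ is a valid block constant. □

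**Assumption II.3 (Step-size scale).** Either $\beta:=n\alpha=n^{1/\kappa+o(1)}$ for a fixed non-integer $\kappa>2$, or $\alpha=\alpha_{\max}$ and $\kappa=2$. □

We set

$$k=\lfloor\kappa\rfloor,\quad \rho=1-\alpha,\quad \omega=\frac\beta\rho,\quad \nu=\frac{\beta^k}n=\alpha\beta^{k-1},\quad \delta=\frac n{\beta^{k+1}}=\frac1{\alpha\beta^k}.$$

Both $\nu$ and $\delta$ are $O(n^{-c})$, except that $\nu\to1/4$ when $\alpha=\alpha_{\max}$. Moreover, $\nu\delta=1/\beta$. The ratio $\delta/\nu$ is polynomially small for $\kappa<k+\frac12$ and polynomially large for $\kappa>k+\frac12$.

## III. Error dynamics derivation

Let $u_j(t)=x_j(t)-\frac1n\sum_i\theta_i$. Then $u(t)\perp\mathbf 1$, and the dual cost error is $\frac12\|u(t)\|^2$. A wake-up of $i$ adds $\alpha(u_i-u_j)$ to each other entry $u_j$ and multiplies $u_i$ by $1-\beta$. Hence $u(t)=B_tu(0)$, where $B_t=M_{i_{t-1}}\cdots M_{i_0}$ and

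$$M_iv:=\rho v+\alpha v_i\mathbf 1-\beta v_ie_i,\qquad v\in\mathbb R^n.\tag{2}$$

The norm $\|B_t\|$ is always taken on $\mathbf 1^\perp$.

**Lemma III.1 (Mean square).** For every $\alpha$,

$$\mathbb E\|u(t)\|^2=\big(1-4\alpha+(n+2)\alpha^2\big)^t\|u(0)\|^2.$$

Under Assumption II.3 and for large $n$, every $v\perp\mathbf 1$ satisfies $\rho\|v\|\le\|M_iv\|\le n\|v\|$.

*Proof.* For $v\perp\mathbf 1$, expanding (2) gives

$$\|M_iv\|^2=\rho^2\|v\|^2+\big(\beta^2(1-1/n)-2\rho\beta\big)v_i^2.$$

This implies the norm bounds. Averaging over $i$ gives the first claim. ∎

Thus the second moment diverges throughout Assumption II.3, which is in force from now on.

To describe typical paths, we split $U(s,t):=M_{i_{t-1}}\cdots M_{i_s}\mathbf 1$ into *levels*, $U=\sum_{l\ge0}U^l$, with $U^0=b\mathbf 1$. Start from $b(s,s)=1$ and $U^l(s,s)=0$ for $l\ge1$, and set

$$\begin{aligned}b(s,t+1)&=\rho\, b(s,t)+\alpha\sum_{l\ge0}U^l_{i_t}(s,t),\\ U^l(s,t+1)&=\rho\, U^l(s,t)-\beta\, U^{l-1}_{i_t}(s,t)\,e_{i_t},\qquad l\ge1.\end{aligned}\tag{3}$$

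By induction, for $l\ge1$,

$$U^l_j(s,t)=(-\omega)^l\sum_{\substack{s\le r_1<\dots<r_l<t\\ i_{r_1}=\dots=i_{r_l}=j}}\rho^{\,t-r_1}\,b(s,r_1).\tag{4}$$

If $n_j(t)$ counts the wake-ups of $j$ before time $t$, then (2) also gives

$$B_te_j=\rho^t(1-\omega)^{n_j(t)}e_j+\alpha\sum_{s<t:\ i_s=j}\rho^s(1-\omega)^{n_j(s)}\,U(s+1,t).\tag{5}$$

The scalar function $b$ therefore controls the whole product.

The *truncated dynamics* are obtained by keeping only the levels $0,\dots,k-1$ in (3). We denote their levels by $V^l$, with $V^0=h\mathbf 1$. Formula (4) holds with $(V,h)$ in place of $(U,b)$.

A *chain* $\pi$ is a set of $l+1\ge k+1$ times at which the same node wakes. Its first and last elements are $\pi^-$ and $\pi^+$, its *span* is $\pi^+-\pi^-$, and its *weight* is $w_\pi=\alpha(-\omega)^l\rho^{\pi^+-\pi^-}$.

**Lemma III.2 (Chain identity).** For $s\le t$,

$$b(s,t)=h(s,t)+\sum_{\pi\subset[s,t)}w_\pi\,b(s,\pi^-)\,h(\pi^++1,t).\tag{6}$$

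*Proof.* The levels $U^0,\dots,U^{k-1}$ obey the truncated dynamics, with the extra input $\alpha\sum_{l\ge k}U^l_{i_r}(s,r)$ added to $b$ at step $r$. By (4), this input is the sum of $w_\pi b(s,\pi^-)$ over the chains in $[s,r]$ ending at $r$. The response to a unit input at step $r$ is $h(r+1,\cdot)$, so (6) follows by linearity. ∎

The level means $m_l=\frac1n\sum_jV_j^l$, where $m_0=h$, satisfy

$$m(t+1)=\Phi\, m(t)+\xi(t),\qquad \Phi=I+\alpha A.\tag{7}$$

Here $(Am)_0=m_1+\dots+m_{k-1}$ and $(Am)_l=-m_l-m_{l-1}$ for $l\ge1$. The $\xi(t)$ are martingale differences, given by

$$\xi_0=\alpha\sum_{l=1}^{k-1}(V^l_{i_t}-m_l),\qquad \xi_l=-\alpha(V^{l-1}_{i_t}-m_{l-1})\quad(l\ge1).$$

For each $\zeta\ne1$ with $\zeta^{k+1}=1$, the vector $(\zeta^{-l})_{0\le l<k}$ is an eigenvector of $A$ with eigenvalue $-1-\zeta$. These are all the eigenvalues. For even $k$, the largest real part is $-\gamma_k$, where

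$$\gamma_k:=1-\cos\frac\pi{k+1}.$$

For odd $k$, there is a simple zero eigenvalue and all others have negative real part.

Informally, this parity is the source of the bands. For odd $k$, one mode is neutral. Small fluctuations make its logarithm decrease at a rate of order $\alpha\nu$, while rare chains amplify it at a rate of about $\alpha\delta$. The larger effect determines the outcome.

## IV. Analysis of the truncated dynamics

### A. Wake-up counts

Set

$$W=\lceil1/\alpha\rceil,\qquad T=\lceil C_0\log n\rceil W,\qquad \bar N=\lfloor n\beta^{-1/3}\rfloor,$$

where $C_0$ is a sufficiently large constant depending only on $\kappa$. A *window* is an interval of $W$ times. A node is *silent* if it never wakes in $[0,\bar N)$, and *solitary* if it wakes exactly once there. All but $o(n)$ nodes are silent.

**Lemma IV.1.** There is a constant $K=K(\kappa)$ such that, very likely, the following hold in $[0,\bar N)$.

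- (a) No node wakes more than $K$ times.
- (b) For $1\le l<k$, the number of nodes waking at least $l$ times is at most $\mathcal Ln\beta^{-l}$ in every interval of length at most $T$, and at least $cn\beta^{-l}$ in every window.
- (c) In every window at least $W/2$ solitary nodes wake.

*Proof.* Property (a) fails with probability at most $n(\bar N/n)^K\le n\beta^{-K/3}$.

For (b), use induction on $l$, starting from $Z=n$. While at most $Z$ nodes have woken $l-1$ times or more, each step produces an $l$-th wake-up with conditional probability at most $Z/n$. For the lower bound, cut the window into $k$ nearly equal parts. If $Z$ nodes woke in each of the first $l-1$ parts, each step of the next part hits a new one of them with probability at least $Z/(2n)$, until half are hit. The resulting binomial variables have means between $cZ/\beta$ and $\mathcal LZ/\beta$, and these means are at least $n^c$. Chernoff's bound and a union bound give (b).

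For (c), reveal the wake-ups outside the window first. Each step inside it repeats an already seen node with conditional probability at most $\bar N/n=o(1)$. Each repetition spoils at most two steps, so Chernoff's bound applies again. ∎

Call a chain *long* if its span exceeds $T$. Under (a), there are at most $2^Kn$ chains in $[0,\bar N)$, and

$$\sum_{\pi\text{ long}}|w_\pi|\,e^{\alpha(\pi^+-\pi^-)/2}\le2^Kn^{K+1-C_0/2}\le n^{-40}.\tag{8}$$

A *collision* is a chain with exactly $k+1$ elements and span at most $T$. Every chain that is not long contains a collision. The expected number of collisions in an interval of length $N$ is at most

$$N(T/n)^k\le\mathcal L\alpha\delta N.\tag{9}$$

The next two lemmas establish, for suitable $\gamma$, the bound

$$|h(s,t)|\le n^{30}e^{-\gamma\alpha(t-s)}\qquad\text{for all }0\le s\le t\le\bar N.\tag{10}$$

### B. Even number of levels

**Lemma IV.2.** Let $k$ be even. Fix $\gamma\in(0,\gamma_k)$ if $\kappa>2$, and let $\gamma=1/3$ if $\alpha=\alpha_{\max}$. Then (10) is very likely.

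*Proof.* By Markov's inequality and a union bound, it suffices to show $\mathbb E\,h(0,t)^2\le Ce^{-2\gamma\alpha t}$. Define

$$E_l(t)=\tfrac1n\mathbb E\|V^l(0,t)\|^2,\qquad S_l=\max_{t\le\bar N}e^{2\gamma\alpha t}E_l(t).$$

For $l\ge1$ we have $E_l(0)=0$, and squaring the level recursion gives

$$\begin{aligned}E_l(t+1)&\le\rho^2E_l(t)+2\alpha\sqrt{E_l(t)E_{l-1}(t)}+\alpha\beta E_{l-1}(t)\\&\le(\rho^2+\alpha\beta^{-1/2})E_l(t)+\alpha(\beta+\beta^{1/2})E_{l-1}(t).\end{aligned}$$

Therefore

$$S_l\le\frac{(1+o(1))\beta}{2-2\gamma}\,S_{l-1}.\tag{11}$$

By (7) and orthogonality of martingale differences,

$$E_0(t)=(\Phi^t)_{00}^2+\sum_{r<t}\mathbb E\big[(\Phi^{t-1-r}\xi(r))_0^2\big].\tag{12}$$

Also, $\mathbb E\|\xi(r)\|^2\le C\alpha^2\sum_{l<k}E_l(r)$, and $\|\Phi^t\|\le Ce^{-\gamma'\alpha t}$ for a fixed $\gamma'\in(\gamma,\gamma_k)$. It follows that $S_0\le C+C\alpha\beta^{k-1}S_0=C+C\nu S_0$. This bounds $S_0$ when $\kappa>2$.

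For $\alpha=\alpha_{\max}$ we track the constant. Here $k=2$, $\xi_1=0$ and $\mathbb E\xi_0^2\le\alpha^2E_1$. Diagonalizing $A=\begin{pmatrix}0&1\\-1&-1\end{pmatrix}$ gives

$$(\Phi^r)_{00}^2\le\tfrac43(1-\alpha+\alpha^2)^r.$$

With $\gamma=1/3$, (12) yields $S_0\le C+(4+o(1))\alpha S_1$, while (11) yields $S_1\le(\frac34+o(1))\beta S_0$. Since $\alpha\beta\to1/4$, we get $S_0\le C+(\frac34+o(1))S_0$. ∎

### C. Odd number of levels

We use Freedman's inequality [13] in the following form. If martingale differences are bounded in absolute value by $a$, and their conditional variances sum to at most $v$, then their sum exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2ax))$.

**Lemma IV.3.** Let $k$ be odd and $\bar h=2/(k+1)$.

- (i) For some constant $c_0>0$, (10) is very likely with $\gamma=c_0\nu$.
- (ii) Let $T\le N\le\bar N$ and $\nu\alpha N\le n^{-3\varepsilon}$, with $\varepsilon>0$ fixed. Very likely, $|h(s,t)|\le C$ for all $s\le t\le N$, and $h(s,t)=\bar h+O(n^{-\varepsilon})$ if in addition $t\ge s+T$.

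*Proof.* Fix $s$ and omit it from the notation. The functional $z=m_0+m_2+\dots+m_{k-1}$ vanishes on the range of $A$. Hence $z(t)$ is a martingale with $z(s)=1$ and

$$z(t+1)-z(t)=\alpha\Big(X_{i_t}(t)-\frac1n\sum_jX_j(t)\Big),\qquad X=V^2+V^4+\dots+V^{k-1}.\tag{13}$$

By the spectrum of $A$, all powers of $\Phi$ have norm at most a constant $C_1\ge1$. For large $C_0$,

$$\Phi^Tm=\bar h\,z\,(1,-1,\dots,1)^\top+O(\|m\|/n).\tag{14}$$

**Control of relative errors.** Let $\tau_s$ be the first $t\ge s$ at which the wake-ups before $t$ violate Lemma IV.1(a) or (b), or one of the following conditions fails:

- $\|m(t)\|\le2C_1z(t)$;
- $\frac12\le z(r)/z(t)\le2$ for $\max(s,t-T)\le r\le t$;
- $h(t)\ge\bar hz(t)/2$, provided $t\ge s+T$.

For $r\le t<\tau_s$, we have $|h(r)|\le C2^{(t-r)/T}z(t)$. Each term of $V^l_j(t)$ in (4) is therefore at most $C\beta^le^{-\alpha(t-r_1)/2}z(t)$ in absolute value. By (a), $|V^l_j(t)|\le C\beta^lz(t)$, and the terms with $r_1<t-T$ contribute at most $z(t)/n$. By (b), $\frac1n\|V^l(t)\|^2\le\mathcal L\beta^lz(t)^2$. Writing $\mathbb E_t$ for expectation given the past, we obtain

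$$\|\xi(t)\|\le C\nu z(t),\qquad \mathbb E_t\|\xi(t)\|^2\le\mathcal L\alpha\nu z(t)^2.\tag{15}$$

For $t-r\le T$, apply Freedman's inequality to the coordinates of

$$\sum_{q=r}^{t-1}1_{\{q<\tau_s\}}\,\Phi^{t-1-q}\xi(q)/z(r).$$

For a suitable $\eta=\mathcal L\sqrt\nu$, it is very likely that

$$m(t)=\Phi^{t-r}m(r)+O(\eta z(r))$$

simultaneously for all $s\le r<t\le\min(r+T,\tau_s,\bar N)$. In particular, $z(t)=(1+O(\eta))z(r)$. Take $r=s$ if $t<s+T$, and otherwise take $r=t-T$ and use (14). This shows that all three conditions hold at time $t$, and that

$$h(t)=(1+O(\eta))\,\bar h\,z(t)\qquad(t\ge s+T).\tag{16}$$

Together with Lemma IV.1, this makes it very likely that $\tau_s>\bar N$ for every $s$.

**Proof of (i).** Let $s+2T\le t<\tau_s$. By (b), at least $cn\beta^{1-k}$ nodes woke $k-1$ times or more in the last window. For such a node, all terms of $V_j^{k-1}(t)$ with $r_1\ge t-T$ are positive, because $k-1$ is even. At least one of them exceeds $c\beta^{k-1}z(t)$. The older terms and the lower levels are negligible in comparison, so $X_j(t)\ge c\beta^{k-1}z(t)$.

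On the other hand, $X_j(t)=0$ at the nodes that have not yet woken, which are more than half of all nodes. By (13), the relative increment $z(t+1)/z(t)-1$ has conditional variance at least $c\alpha^2\beta^{k-1}=c\alpha\nu$. It has mean zero and is $O(\nu)$.

Since $\sqrt{1+x}\le1+x/2-x^2/10$ near zero, and $\alpha\nu T=o(1)$, iteration gives

$$\mathbb E\big[1_{\{t<\tau_s\}}\sqrt{z(t)}\big]\le Ce^{-c\alpha\nu(t-s)}.$$

Markov's inequality, a union bound and $|h|\le2C_1z$ prove (i).

**Proof of (ii).** Stop $z$ at $\tau_s$, at $N$, or when it first exceeds $2$. By (15), its increments are $O(\nu)$ and its conditional variances sum to at most $\mathcal Ln^{-3\varepsilon}$. By Freedman's inequality, very likely $|z(t)-1|\le n^{-\varepsilon}$ for all $s\le t\le N$. The claim follows from $|h|\le2C_1z$ and (16). ∎

## V. Analysis of the asynchronous algorithm

### A. Convergent bands

**Theorem V.1.** Let Assumptions II.1 and II.3 hold. Suppose that $k$ is even, with $\gamma$ as in Lemma IV.2, or that $k$ is odd and $\kappa<k+\frac12$, with $\gamma=c_0\nu$. For large $n$ and every initial condition, almost surely

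$$\limsup_{t\to\infty}\frac1t\log\|u(t)\|\le-(1-o(1))\gamma\alpha.$$

Moreover, with probability $1-o(1)$, we have $\|B_t\|\le n^Ce^{-\gamma\alpha t}$ for all $t\le\log^2n/(\gamma\alpha)$.

*Proof.* Let $N=\lceil\log^2n/(\gamma\alpha)\rceil$. Then $N\le\bar N$; in the odd case this follows from $\nu\ge\beta^{-1/2}$. Let $\tau$ be the first $t$ such that $[0,t)$ contains a collision, or $N$ if that is smaller. By (9), $\Pr(\tau<N)\le\mathcal L\delta/\gamma=o(1)$.

Assume the very likely events (10) and Lemma IV.1(a). For fixed $s<\tau$, put

$$Z=\max_{s\le t<\tau}e^{\gamma\alpha(t-s)}|b(s,t)|.$$

Only long chains occur in (6) for $t<\tau$. Since $\gamma\le1/2$, (8) gives $Z\le n^{30}+2n^{-10}Z$, so $Z\le2n^{30}$. Substitution in (4) and (5) yields $\|B_t\|\le n^Ce^{-\gamma\alpha t}$ for $t<\tau$. Lemma III.1 extends this to $t=\tau$, with a larger $C$. This proves the second assertion.

On the exceptional event, $\log\|B_\tau\|\le N\log n$. Hence

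$$\mathbb E\log\|B_\tau\|\le C\log n-\gamma\alpha\,\mathbb E\tau=-(1-o(1))\gamma\alpha\,\mathbb E\tau.$$

Restarting at the bounded stopping time $\tau$ cuts the wake-up sequence into i.i.d. pieces. Submultiplicativity of the norm and the strong law of large numbers give the first assertion. ∎

### B. Divergent bands

Let $k$ be odd and $\kappa>k+\frac12$. Fix $\varepsilon\in(0,1)$ such that $\delta\le n^{-3\varepsilon}$ and $\nu/\delta\le n^{-3\varepsilon}$ for large $n$. Set

$$N=\big\lceil\sqrt{\log n}\,(n/T)^k\big\rceil.$$

Then $\alpha N\le1/\delta\le\beta^{1/2}$ and $N/T\to\infty$, so Lemma IV.3(ii) applies. To each collision we attach the factor

$$\chi_\pi=1+\bar hw_\pi=1-\bar h\,\alpha\omega^k\rho^{\pi^+-\pi^-}.$$

We now define an *epoch* $[0,\tau)$ in which these factors can be followed accurately. Let $s_0$ be the first multiple of $4T$ such that $[s_0,s_0+4T)$ contains no collision. By (9) and independence, very likely $s_0\le K_1T$ for a constant $K_1$. If this fails, set $\tau=N$ and $R=0$.

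Otherwise, list the collisions $\pi_1,\pi_2,\dots$ in $[s_0,N)$ by their last elements. Note that $\pi_1^+\ge s_0+4T$ and $\pi_1^-\ge s_0+3T$. Call $\pi_p$ *tame* if

$$p\le\log^{2/3}n,\qquad|\chi_{\pi_p}|\ge\tfrac12,\qquad\pi_p^-\ge\pi_{p-1}^++3T\ \text{ when }p>1.$$

If $\pi_{R+1}$ is the first collision that is not tame, set $\tau=\pi_{R+1}^++1$. If all are tame, let $R$ be their number and set $\tau=N$. Ties in the ordering are irrelevant, since a tie forces an earlier overlapping collision.

The time $\tau$ is a stopping time. When $s_0\le K_1T$, every chain in $[s_0,\tau-1)$ is either long or one of $\pi_1,\dots,\pi_R$. Put $P_p=\prod_{q\le p}\chi_{\pi_q}$, with $P_0=1$.

**Lemma V.2 (Gain of an epoch).**

- (i) We have $\big|\log|P_R|\big|\le\log^2n$ and $\mathbb E\log|P_R|\ge c\log^{3/2}n$.
- (ii) Very likely, there are a number $P$ with $|P|\ge|P_R|/n$ and a window $J\subset[\tau-3T,\tau)$, located after $s_0+2T$, such that
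$$b(s,t)=(1+o(1))\,\bar hP\qquad\text{uniformly for }s\in[s_0,s_0+T],\ t\in J.$$

*Proof.* **Expected gain.** Tame factors have modulus between $1/2$ and $n$. This gives the first bound, as well as $\log|P_R|\ge-\log^{2/3}n$.

With probability $1-o(1)$ all collisions are tame, by the following three counts in $[0,N)$.

1. The expected number of collisions is at most $2\sqrt{\log n}$, by (9).
2. The expected number with a given span is at most $NT^{k-1}n^{-k}\le2\sqrt{\log n}/T$. The inequality $|\chi_\pi|<1/2$ confines the span to $O(W)$ values, so it occurs with probability $O(1/\sqrt{\log n})$.
3. A failure of separation puts two collisions in an interval of length $5T+1$. Disjoint such pairs occur with probability at most $CNT^{2k+1}n^{-2k}\le\mathcal L\delta$. Intersecting pairs force $k+2$ wake-ups of one node, which has probability at most $CN(T/n)^{k+1}\le\mathcal L/\beta$.

Next, cut $[K_1T,N)$ into intervals of length $T'=\lfloor\varepsilon\log n/\alpha\rfloor$. A collision inside one of them has $|\chi_\pi|\ge n^\varepsilon$, because $\alpha\omega^k\ge n^{3\varepsilon}$. The number $Y$ of collisions in such an interval satisfies

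$$\mathbb EY=\binom{T'}{k+1}n^{-k}=o(1),\qquad \mathbb E\binom Y2\le(\mathbb EY)^2+C\frac{T'}n\,\mathbb EY.$$

Thus $\Pr(Y\ge1)\ge\mathbb EY/2$. The intervals are independent, and the expected number of those containing a collision is at least $cN(T'/n)^k\ge c\sqrt{\log n}$. With probability $1-o(1)$ we therefore have $\log|P_R|\ge c\log^{3/2}n-\log^{2/3}n$. This proves (i).

**Tracking.** Assume $s_0\le K_1T$, (8), and the conclusion of Lemma IV.3(ii). Fix $s\in[s_0,s_0+T]$ and put $\pi_0^+=s$. For $p\le R$, let $t_p=\pi_{p+1}^+$ if $p<R$, and let $t_R=\tau-1$. Define

$$\epsilon_p=\max_{\pi_p^++T<t\le t_p}\Big|\frac{b(s,t)}{\bar hP_p}-1\Big|,$$

with value zero if the range is empty. The time $\pi_q^-$ lies in the range defining $\epsilon_{q-1}$. Hence

$$w_{\pi_q}b(s,\pi_q^-)=(P_q-P_{q-1})(1+\vartheta_q),\qquad|\vartheta_q|\le\epsilon_{q-1}.$$

Tameness gives $1\le2^p|P_p|$ and $|P_q-P_{q-1}|\le3\cdot2^{p-q}|P_p|$ for $q\le p$.

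Suppose that $\epsilon_0,\dots,\epsilon_{p-1}\le1$. From (6), (8) and $|h|\le C$, we get $|b(s,t)|\le C2^p|P_p|$ for all $t\le t_p$. If also $t>\pi_p^++T$, every value of $h$ in (6), except those attached to long chains, is $\bar h+O(n^{-\varepsilon})$. The differences $P_q-P_{q-1}$ telescope, leaving

$$\epsilon_p\le C2^pn^{-\varepsilon}+3\sum_{q=1}^p2^{p-q}\epsilon_{q-1}.$$

By induction, $\epsilon_p\le4C\,6^pn^{-\varepsilon}$. This is $o(1)$ because $p\le\log^{2/3}n$.

If $R=0$ or $\pi_R^+<\tau-2T$, take $J=[\tau-W,\tau)$ and $P=P_R$. Otherwise take $J=[\pi_R^+-W,\pi_R^+)$ and $P=P_{R-1}$. ∎

Growth of $b$ does not yet imply growth of the error, since the contributions of different coordinates could cancel. To exclude this, let $D=\lfloor W/8\rfloor$. Define the *spread* $\Sigma(v)$ as the least length of an interval containing all but at most $D$ entries of $v$.

The next lemma uses a switching argument in the spirit of the Littlewood–Offord problem [14].

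**Lemma V.3 (No cancellation).** The following hold uniformly over deterministic $v\perp\mathbf 1$.

- (i) Very likely, $\Sigma(B_\tau v)\ge n^{-C}|P_R|\,\Sigma(v)$.
- (ii) With probability at least $1/n$, $\Sigma(B_\tau v)\ge n^{-C}|P_R|\,\|v\|$.

*Proof.* Condition on the partition of $[0,\bar N)$ according to which node wakes, without revealing the node labels. This partition determines $s_0$, $\tau$, $P_R$ and $b$. We may assume $s_0\le K_1T$ and the conclusions of Lemmas IV.1 and V.2(ii).

Fix one labeling of the partition, with product $\hat B$. Conditionally, $\Sigma(B_\tau v)$ has the law of $\Sigma(\hat B\tilde v)$, where $\tilde v$ is a uniformly random rearrangement of $v$.

**Effect of switches.** Let $\bar p=\lceil10\log_2n\rceil$. For large $C_0$, we can choose successive windows $I_1,\dots,I_{\bar p}$ in $[s_0,s_0+T)$, separated by gaps of length $3W$. Let $j_p$ be a solitary node waking at $s_p\in I_p$, and let $j'_1,\dots,j'_{\bar p}$ be distinct silent nodes. Consider

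$$y=\sum_{p\in S}d_p\,(e_{j_p}-e_{j'_p}),\qquad S\ne\emptyset,\tag{17}$$

where $|d_p|$ is nonincreasing in $p$ and at least $d>0$.

By (4) and (5), $\hat By$ has the same value at all silent nodes other than the $j'_p$. At a solitary node waking at $t\in J$, it differs from that value by

$$-\alpha\omega\rho^{\tau-t}\sum_{p\in S}d_p\,\rho^{s_p}\,b(s_p+1,t).$$

All the values of $b$ here are $(1+o(1))\bar hP$, and $\rho^{s_{p+1}-s_p}\le e^{-3}$. The sum therefore has at least half the modulus of its first term. Since $s_p$ and $\tau-t$ are $O(T)$, the difference has modulus at least $2\Lambda$, where $\Lambda=n^{-C}|P_R|d$.

Both classes of nodes have more than $2D$ members. But if two vectors have spread less than $\Lambda$, all but $2D$ entries of their difference lie in an interval shorter than $2\Lambda$. Consequently, *if two inputs differ by a vector of the form (17), at most one of their images under $\hat B$ has spread less than $\Lambda$.*

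**Proof of (i).** Assume $d=\Sigma(v)>0$. Repeatedly remove the largest and smallest remaining entries of $v$. This gives $\lfloor D/2\rfloor$ disjoint pairs, with nonincreasing differences that are all at least $d$. Divide them into $\bar p$ consecutive groups, each with at least $cW/\bar p$ pairs.

Call a pair in group $p$ *well placed* if the rearrangement puts one member at a solitary node waking in $I_p$ and the other at a silent node. Reveal the positions of the pairs one at a time. At most $D$ positions are ever used, so each pair is well placed with conditional probability at least $cW/n$. A given group thus has no well placed pair with probability at most $\exp(-cW^2/(n\bar p))$. Since $\kappa>3$, we have $W^2/n\ge n^{1/3}$. Very likely, every group has a well placed pair.

Condition on the unordered positions of all pairs, and select the first well placed pair in each group. Then condition on everything except the orientations of the selected pairs. The $2^{\bar p}$ orientations are equally likely, and any two of them differ by a vector of the form (17). At most one gives spread less than $\Lambda$, which has probability at most $2^{-\bar p}\le n^{-10}$.

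**Proof of (ii).** The largest and smallest entries of $v$ differ by at least $\|v\|/\sqrt n$. They are well placed for $I_1$ with probability at least $cW/n$. In that case, at least one of their two orientations gives the required spread. As $W\to\infty$, (ii) follows. ∎

**Theorem V.4.** Let Assumptions II.1 and II.3 hold, with $k$ odd and $k+\frac12<\kappa<k+1$. For large $n$ and every $u(0)\ne0$, almost surely

$$\liminf_{t\to\infty}\frac1t\log\|u(t)\|\ge c\,\beta^{-k}\log^{k+1}n.$$

In particular, the primal error and the dual cost tend to infinity.

*Proof.* For nonzero $v\perp\mathbf 1$, define

$$\Psi(v)=\max\{\log\Sigma(v),\ \log\|v\|-n^3\}.$$

Since $\Sigma(v)\le2\|v\|$, this lies between $\log\|v\|-n^3$ and $\log\|v\|+1$. By Lemma III.1, the logarithm of the norm changes by at most $N\log n\le n$ during an epoch. Thus $\Delta:=\Psi(B_\tau v)-\Psi(v)$ satisfies $|\Delta|\le2n^3$.

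If $\Psi(v)=\log\Sigma(v)$, Lemmas V.2(i) and V.3(i) give

$$\mathbb E\Delta\ge\mathbb E\log|P_R|-C\log n-O(n^{-7})\ge c\log^{3/2}n.$$

Otherwise $\Delta\ge-n$ always, and Lemma V.3(ii) gives $\Delta\ge n^3-n$ with probability at least $1/n$. The same lower bound on $\mathbb E\Delta$ follows.

Apply this bound to successive epochs. By the strong law for bounded martingale differences, $\Psi$ almost surely grows by at least $c\log^{3/2}n$ per epoch in the long run. The same is then true of $\log\|u\|$. Each epoch lasts at most $N\le C\beta^k\log^{1/2-k}n$ steps, which gives the stated rate. ∎

## VI. Consequences for step-size selection

### A. Smaller steps need not be safer

**Corollary VI.1.** For every $q$ and all sufficiently large $n$, the set of $\alpha\in(0,\alpha_{\max}]$ that give almost sure convergence from every initial condition has at least $q$ connected components.

*Proof.* Take $\alpha=n^{1/\kappa-1}$. For $p=1,\dots,q$, the value $\kappa=2p+\frac12$ gives convergence by Theorem V.1, and $\kappa=2p+\frac74$ gives divergence by Theorem V.4. These step-sizes interlace. ∎

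For example, $\alpha=n^{-11/15}$ diverges, although it is far smaller than the convergent step-size $\alpha_{\max}$. Thus the convergence theorem of [1, Section V-C] does not hold with the constants (1). Its coordinate-descent argument requires valid block constants, such as those of Remark II.2.

### B. Divergence at the largest published step-size

Consider the costs $f_i(x)=\frac12(x-\theta_i)^\top Q(x-\theta_i)$ on $\mathbb R^2$, with $Q=\operatorname{diag}(1,n^{7/30})$ and $g_i=0$. Then $\sigma_i=1$, so $1/L_i$ is still $\alpha_{\max}$.

The coordinates decouple, and the second follows (2) with step-size $\alpha_{\max}n^{-7/30}$. This corresponds to $\kappa=15/4$. By Theorem V.4, for large $n$ the algorithm with $\alpha_i=1/L_i$ diverges almost surely, unless that coordinate starts at consensus. Increasing the curvature in one direction has turned a convergent instance into a divergent one.

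### C. Speed beyond the mean-square limit

By Theorem V.1, the step-size $\alpha_{\max}$ reduces every initial error by a factor $n$ within $O(\sqrt n\log n)$ wake-ups, with probability $1-o(1)$.

For comparison, take any $\alpha\le4/(n+2)$, let $n$ be even, and let $u(0)$ have entries $\pm1$. After $t\le n/4$ steps, at least $n/4$ nodes of each initial sign have not woken. By (2), the two classes differ by $2\rho^t\ge2/3$ for large $n$. Hence $\|u(t)\|^2\ge\|u(0)\|^2/18$ on every path. The published step-size is therefore faster, in this worst-case sense, than every mean-square stable one by a factor of at least $c\sqrt n/\log n$.

## VII. Conclusions

For averaging on the complete graph, we have determined the almost sure behavior of the asynchronous dual proximal gradient method at all polynomial step-size scales between the mean-square limit and the published bound, apart from boundary exponents. Convergence and divergence alternate. The outcome depends on the parity of the largest number of times that some node typically wakes within $1/\alpha$ steps. When this number is odd, it also depends on the balance between frequent small fluctuations and rare collisions.

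The results are asymptotic, and the proofs do not give a practical value of $n$ at which the bands appear. The boundary exponents, other dense graphs, and non-quadratic costs remain open.
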